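# Identifiability of basal sliding under Glen's flow law, with an application to posterior contraction in glacier inversion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Glacier models are calibrated by inferring a basal sliding coefficient from surface velocities. Existing proofs that these data determine the coefficient assume a linear rheology. We treat the planar full Stokes model with the unregularized Glen's law and any exponent $n>1$. First, we show that if the glacier has a sufficiently sharp margin and its sliding velocity has no zero of higher order, then the velocity on an arbitrarily short surface arc at that margin determines the coefficient on the whole bed. The determination is global and logarithmically stable, and it yields a posterior contraction rate. Second, we prove the condition on the sliding velocity in two settings: for almost every draw from a Gaussian prior when the bed is an inclined plane, and for every coefficient in a bounded set when the glacier is a thin sliding layer on a curved slope.

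## 1 Introduction

The friction between a glacier and its bed controls how fast the ice moves, but it can rarely be measured. It is instead inferred from surface velocities, by solving an inverse problem for the nonlinear Stokes equations [3]. Bayesian formulations have been developed for single glaciers [16] and for entire ice sheets [11]. Alsup, Hartland, Peherstorfer and Petra [2] use multilevel Stein variational gradient descent to infer the sliding coefficient along the whole Arolla glacier from sensors near one end. Their experiment raises a question that comes before the choice of a sampler. Do such data determine the coefficient field, or is part of the answer always supplied by the prior?

For constant viscosity this is an inverse Robin problem. Uniqueness and conditional logarithmic stability then follow from unique continuation [5]. Rasmussen, Seizilles, Girolami and Kazlauskaite [17] prove injectivity for a linear Stokes ice model and posterior convergence rates for a scalar Laplace model. For the scalar $p$-Laplacian with $p\ge2$, uniqueness is proved in [6] under a connectivity hypothesis on the critical sets of both solutions. We know of no identifiability result for the Stokes equations with Glen's law.

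The obstacle is that Glen's viscosity is infinite wherever the strain rate vanishes. This degenerate set can contain curves, as it does in channel flow. No unique continuation theorem across it is available, so it could conceivably shield the bed from the surface.

In this work we continue the solution around the degenerate set. We show that the strain rate is continuous and nonzero near every bed point at which the sliding velocity does not vanish to higher order. We also show that a sharp sliding margin is in a state of nonzero uniaxial stress. Information can therefore travel from the surface, around the margin, and along the bed. This gives uniqueness among all bounded coefficients (Theorem 1), logarithmic stability (Theorem 2) and posterior contraction (Theorem 3). Nothing is assumed about the degenerate set inside the ice or about the competing flow.

We then verify the condition on the sliding velocity for planar beds (Theorem 4) and for thin sliding glaciers (Theorem 5). In these two settings no hypothesis on the solution remains.

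The proofs use the interior estimates of Diening, Kaplický and Schwarzacher [7], Savaré's translation method [18], the blow-up method of partial regularity theory [9], and Toupin's energy argument for Saint-Venant's principle [19]. Boundary regularity for frictionless slip on smooth domains was obtained in [14]. Here we also need friction, a free surface and a corner.

Section 2 describes the model and the results we quote. Section 3 analyzes the flow near the bed and the margin, and Section 4 treats the inverse problem. Section 5 covers the two classes of glaciers. Section 6 states what remains open.

## 2 Preliminaries

### 2.1 The forward model

Let $b,H\in C^\infty([0,L])$ satisfy $H>0$ on $(0,L)$, $H(0)=H(L)=0$ and $H'(0)>0>H'(L)$. The glacier is
$$\Omega=\{x:\ 0<x_1<L,\ b(x_1)<x_2<b(x_1)+H(x_1)\}.$$
Its bed $\Gamma_b$ and top $\Gamma_t$ are open arcs that meet at the margins $a_0$ and $a_L$. We write $\nu$ for the outward normal, $t$ for the unit tangent and $\theta$ for the interior angle at $a_0$.

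Fix a Glen exponent $n>1$ and put $p=1+1/n\in(1,2)$. Let $Du$ denote the symmetric gradient, and let $S(E)=|E|^{p-2}E$ for symmetric trace-free matrices $E$. With the rate factor scaled out, the velocity $u$, pressure $q$ and stress $T=S(Du)-qI$ satisfy
$$
\begin{aligned}
&-\operatorname{div}T=f,\quad \operatorname{div}u=0&&\text{in }\Omega,\\
&T\nu=0&&\text{on }\Gamma_t,\\
&u\cdot\nu=0,\quad t\cdot T\nu+e^{\beta}u\cdot t=0&&\text{on }\Gamma_b.
\end{aligned}\tag{1}
$$
Here $f$ is the constant gravitational force and $\beta\in L^\infty(\Gamma_b)$ is the log sliding coefficient. This is the model of [2], except that the condition $u\cdot\nu=0$ is imposed exactly rather than by a penalty.

Let $\mathcal V$ be the space of divergence-free $v\in W^{1,p}(\Omega)^2$ whose trace on $\Gamma_b$ is tangential and square integrable. The solution $u=u_\beta$ is the unique minimizer in $\mathcal V$ of
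$$J(v)=\int_\Omega\Big(\frac1p|Dv|^p-f\cdot v\Big)+\frac12\int_{\Gamma_b}e^\beta|v|^2,$$
which is strictly convex and, by Korn's inequality, coercive. Equivalently,
$$\int_\Omega S(Du):Dv+\int_{\Gamma_b}e^\beta u\cdot v=\int_\Omega f\cdot v\qquad(v\in\mathcal V).\tag{2}$$
We write $u=\nabla^\perp\psi=(\partial_2\psi,-\partial_1\psi)$ with $\psi=0$ on $\Gamma_b$. The set $\mathcal B_M$ consists of all $\beta$ with $\|\beta\|_\infty+\operatorname{Lip}\beta\le M$.

### 2.2 The Bayesian inverse problem

The velocity is observed on an open arc $\Gamma_o\subset\Gamma_t$, of any length, that has $a_0$ as an endpoint. The statistical data are $\mathcal D_N=(X_i,Y_i)_{i\le N}$ with
$$Y_i=u_\beta(X_i)+\eta_i.$$
The $X_i$ are uniform on $\Gamma_o$, the $\eta_i$ are centered Gaussian with a fixed nonsingular covariance, and all are independent. Lemma 1 below shows that the point values are well defined. The prior $\Pi$ is a Borel probability measure on $C(\overline{\Gamma_b})$ that is concentrated on Lipschitz functions.

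**Assumption 1.** The margin angle satisfies $\theta\le\theta_0$, where $\theta_0>0$ is the constant of Lemma 5. It depends only on $n$.

We call $x\in\Gamma_b\cup\{a_0\}$ *stagnant* if the mean of $|u|$ over $\Gamma_b\cap B_r(x)$ is $o(r)$ as $r\to0$.

**Assumption 2.** The true coefficient $\beta$ is Lipschitz, and $u_\beta$ has no stagnant point.

Assumption 2 holds if the ice slides everywhere, and it also allows simple zeros of the sliding velocity. Some condition of this kind is needed, because $\beta$ drops out of (2) on any arc where the ice is at rest.

### 2.3 Tools

We write $\langle F\rangle_O$ for the mean of $F$ over $O$, and $[F]_O=\langle|F|^p\rangle_O^{1/p}$. The subscript $x,r$ refers to $\Omega_r(x)=\Omega\cap B_r(x)$.

**Elementary inequalities.** Put $W(A,B)=(|A|+|B|)^{p-2}|A-B|^2$ and $V(A)=|A|^{(p-2)/2}A$. With constants depending only on $p$ (see [7, Section 2]),
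$$
\begin{gathered}
(S(A)-S(B)):(A-B)\simeq W(A,B)\simeq|V(A)-V(B)|^2,\\
|S(A)-S(B)|\le C(|A|+|B|)^{p-2}|A-B|\le C|A-B|^{p-1}.
\end{gathered}\tag{3}
$$
For $F,G\ge0$ with $G=0$ on $\{F=0\}$, Hölder's inequality gives
$$[G]_O^2\le[F]_O^{2-p}\,\langle F^{p-2}G^2\rangle_O.\tag{4}$$
Subtracting the equations (2) for $\beta,\beta'\in\mathcal B_M$ and testing with $u_\beta-u_{\beta'}$, we obtain
$$\int_\Omega W(Du_\beta,Du_{\beta'})+\|u_\beta-u_{\beta'}\|_{L^2(\Gamma_b)}^2+\|u_\beta-u_{\beta'}\|_{W^{1,p}}^2\le C\|\beta-\beta'\|_\infty^2.\tag{5}$$

**Korn's inequality.** If $O$ is star-shaped with respect to a disc of radius $c\operatorname{diam}O$, then $[\nabla v-R]_O\le C(p,c)[Dv]_O$ for some skew matrix $R$ [8]. This applies uniformly to $\Omega_r(x)$ for $x\in\overline\Omega$ and $r\le r_0$. The matrices for the radii $r$ and $r/2$ differ by at most $C[Dv]_{x,r}$.

Suppose that $0<\mu<1$, $\|v\|_{W^{1,p}}\le C$, and $[Dv]_{x,r}\le Cr^{\mu-1}$ for $\rho\le r\le r_0$. Summation over dyadic radii and Poincaré's inequality then give
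$$[\nabla v]_{x,r}\le C'r^{\mu-1},\qquad|\langle v\rangle_{x,r}-\langle v\rangle_{x,s}|\le C'r^\mu\qquad(\rho\le s\le r\le r_0).\tag{6}$$

**Interior regularity** [7, Theorem 1.1]. If a divergence-free planar field $v\in W^{1,p}$ solves $-\operatorname{div}S(Dv)+\nabla q=F$ with $F$ bounded, then $Dv$ is locally Hölder continuous. If $F$ is constant on a disc $B_r$, it can be absorbed in the pressure, and
$$\sup_{B_{r/2}}|Dv|+r^{\alpha_0}|Dv|_{C^{0,\alpha_0}(B_{r/2})}\le C[Dv]_{B_r}.\tag{7}$$
By interpolation, for $\delta\le1$,
$$[Dv-E]_{B_r}\le\delta|E|\quad\Longrightarrow\quad\sup_{B_{r/2}}|Dv-E|\le C\delta^{\alpha_1}|E|.\tag{8}$$
The constants $C,\alpha_0,\alpha_1>0$ depend only on $p$.

We call $x\in\overline\Omega\setminus\{a_0,a_L\}$ *regular* if $Du$ is Hölder continuous on a neighborhood of $x$ in $\overline\Omega$ and $Du(x)\ne0$. By Korn's inequality and Campanato's criterion, $\nabla u$ is then Hölder continuous there as well.

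Near a regular point of $\Omega\cup\Gamma_t$, the function $\psi$ solves a fourth-order variational problem with a smooth integrand and natural boundary conditions. Its linearization is coercive by Korn's inequality. The usual bootstrap by difference quotients and Schauder estimates [1] shows that $\psi$ is smooth there, up to $\Gamma_t$. The bounds depend only on the geometry, $f$, the norm of $u$, the Hölder norm of $Du$ and a lower bound for $|Du|$.

**Quantitative unique continuation** ([10, Chapter VIII], [12, Section 3.2], [15]). Let $P$ be a product of two real second-order elliptic operators in the plane, with smooth coefficients and four distinct characteristic roots. Let $\chi$ be smooth, with $\|\chi\|_{C^4}\le1$ and
$$|P\chi|\le A\sum_{k\le3}|\nabla^k\chi|.\tag{9}$$

* **(U1)** If this holds in $B_1$, then $\|\chi\|_{L^2(B_{2\rho})}\le C\|\chi\|_{L^2(B_\rho)}^\lambda$.
* **(U2)** If this holds on one side of a smooth open arc $\Gamma$, then each point of $\Gamma$ has a one-sided neighborhood $O$ with $\|\chi\|_{L^2(O)}\le C\big(\sum_{j\le3}\|\partial_\nu^j\chi\|_{H^{4-j}(\Gamma)}\big)^\lambda$.

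Here $\rho\in(0,1/4)$, $\lambda\in(0,1)$, $C$ and $O$ depend only on $A$, the geometry, the ellipticity, the separation of the roots, and bounds on finitely many derivatives of the coefficients.

## 3 Analysis of the flow near the bed and the margin

Throughout this section $\beta\in\mathcal B_M$, $u=u_\beta$ and $\theta\le\pi/4$. Constants are uniform over $\mathcal B_M$.

### 3.1 Continuity of the velocity

**Lemma 1.** For every $\sigma\in(0,1)$ and every interval $I$,
$$\int_{\Omega\cap\{x_1\in I\}}|Du|^p\le C_\sigma|I|^\sigma.\tag{10}$$
Consequently, with $\gamma=(p-1)/(2p)$, we have $[\nabla u]_{x,r}\le Cr^{\gamma-1}$ and $\|u\|_{C^{0,\gamma}(\overline\Omega)}\le C$.

*Proof.* Let $\zeta\ge0$ be smooth, equal to $1$ on $[0,2L/3]$ and to $0$ near $L$. Choose a constant $k$ with $H'/H\ge-k$ on the support of $\zeta$. Let $\Phi_h$ be the flow of the vector field
$$\zeta(x_1)\big(1,\ b'(x_1)-k(x_2-b(x_1))\big).$$
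The relative height $(x_2-b)/H$ does not increase along this flow. For $h\ge0$, the map $\Phi_h$ therefore sends $\Omega$ into $\Omega$ and $\Gamma_b$ into $\Gamma_b$. Hence $u_h=\nabla^\perp(\psi\circ\Phi_h)$ lies in $\mathcal V$, and
$$|u_h-u\circ\Phi_h|\le Ch|u|\circ\Phi_h,\qquad|Du_h-Du\circ\Phi_h|\le Ch(|\nabla u|+|u|)\circ\Phi_h.$$
Change variables in the two nonnegative terms of $J$, using that $\beta$ is Lipschitz. For the linear term use $\|u_h-u\|_{L^1}\le Ch\|u\|_{W^{1,1}}$. This gives $J(u_h)\le J(u)+Ch$. By (2) and (3), it follows that $\int_\Omega W(Du,Du_h)\le Ch$.

Since $|A|^p\le C|B|^p+CW(A,B)$, we obtain
$$\int_{\{x_1\in I\}}|Du|^p\le C\int_{\{x_1\in I+h\}}|Du|^p+Ch$$
for small $h$ and short intervals $I$ that meet $[0,L/2]$. The mirror construction handles the other half.

Let $N(r)$ be the supremum of the left side over intervals of length $r$. Averaging over $h\in(0,\rho)$, with $\rho\ge r$ small, gives
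$$N(r)\le C\frac r\rho N(2\rho)+C\rho.$$
If (10) holds with exponent $\sigma$, the choice $\rho=r^{1/(2-\sigma)}$ gives it with exponent $1/(2-\sigma)$. Starting from $0$, these exponents tend to $1$. The last assertions follow from (10) with $\sigma=(3-p)/2$, together with (6) and Morrey's lemma. ∎

### 3.2 Reduction to flat problems

Let $x_0\in\Gamma_b\cup\Gamma_t\cup\{a_0\}$. After a rotation, the tangent cone $\mathcal C$ of $\Omega$ at $x_0$ is the half-plane $\{y_2>0\}$ or the wedge $\{0<y_2<y_1\tan\theta\}$. Put $\mathcal C_r=\mathcal C\cap B_r$, $[F]_r=[F]_{\mathcal C_r}$ and $\Sigma=\partial\mathcal C\cap\{y_2=0\}$.

There is a smooth local chart $\Phi$ from $\mathcal C$ to $\Omega$ with $\Phi(0)=x_0$, $\nabla\Phi(0)=I$ and uniformly bounded derivatives. At the margin, where the bed and the top are graphs $h_1<h_2$, we take
$$\Phi(y)=x_0+\Big(y_1,\ h_1(y_1)+y_2\,\frac{h_2(y_1)-h_1(y_1)}{y_1\tan\theta}\Big).$$
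We use the chart for radii up to $r(x_0)$, where $r(a_0)=c_0$ and $r(x_0)=c_0\operatorname{dist}(x_0,\{a_0,a_L\})$ otherwise. For small $c_0$ we have $\Omega_{r/2}(x_0)\subset\Phi(\mathcal C_r)\subset\Omega_{2r}(x_0)$.

A function $\phi\in W^{2,p}(\mathcal C_r)$ and its field $w=\nabla^\perp\phi$ are *admissible* if $\phi=0$ on $\Sigma$. When $x_0\in\Gamma_t$, no condition is imposed. Every constant $E$ is the strain rate of the admissible function $P_E=y_2(E_{11}y_1+E_{12}y_2)$.

An admissible $w$ is an *$\eta$-solution with shear $g$* on $\mathcal C_r$ if
$$\Big|\int_{\mathcal C_r}S(Dw):Dv-g\int_\Sigma v_1\Big|\le\eta\,r^2[\nabla v]_r\tag{11}$$
for all admissible $v$ whose stream function vanishes near $|y|=r$. The scaling $w\mapsto w(r\,\cdot)/(rm)$ replaces $(r,\eta,g)$ by $(1,m^{1-p}\eta,m^{1-p}g)$.

**Lemma 2.** There is a constant $K$ such that, for each $x_0$, some admissible $w$ satisfies
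$$[Dw-Du\circ\Phi]_r\le Kr^\gamma$$
and is a $(Kr^\gamma)^{p-1}$-solution on $\mathcal C_r$ for all $r\le r(x_0)$. Its shear is $g=0$ if $x_0\in\Gamma_t$, and $g=-e^{\beta(x_0)}u_1(x_0)$ otherwise.

*Proof.* By the chain rule and Lemma 1, there is a constant matrix $N$ such that, on $\mathcal C_r$,
$$\nabla^2(\psi\circ\Phi)=\nabla^2\psi\circ\Phi+N+O\big(r|\nabla^2\psi|\circ\Phi+r^\gamma\big).$$
Take $w=\nabla^\perp(\psi\circ\Phi-P_E)$, where $E$ is the strain rate that corresponds to the Hessian $N$. The first claim follows from Lemma 1.

For (11), it suffices by density to take $v=\nabla^\perp\chi$ with $\chi$ smooth. Test (2) with $\nabla^\perp(\chi\circ\Phi^{-1})$. Relative to $r^2[\nabla v]_r$, the errors are as follows.

* The change of variables contributes $Cr[Du]_{x_0,2r}^{p-1}$.
* Replacing $S(Du\circ\Phi)$ by $S(Dw)$ contributes $Cr^{\gamma(p-1)}$, by (3).
* The body force contributes $Cr$.
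* Freezing $e^\beta u$ at $x_0$ contributes $Cr^\gamma$, by the $L^1$ trace inequality.

Each of these is at most $Cr^{\gamma(p-1)}$. ∎

**Lemma 3.** Let $w_k$ be $\eta_k$-solutions on $\mathcal C_R$ with shears $g_k\to g$. Suppose that $\eta_k\to0$ and that $[Dw_k]_R$ is bounded. Then along a subsequence $Dw_k\to Dw$ weakly in $L^p(\mathcal C_R)$ and strongly in $L^p(\mathcal C_r)$ for $r<R$, where $w$ is a $0$-solution with shear $g$.

*Proof.* Subtract admissible rigid motions. By Korn's inequality we may then assume that the stream functions $\phi_k$ converge weakly in $W^{2,p}$ to some $\phi$. Test (11) with $\nabla^\perp(\zeta(\phi_k-\phi))$ for a cutoff $\zeta\ge0$. The lower-order and boundary terms tend to zero by compactness. Thus
$$\int\zeta\,(S(Dw_k)-S(Dw)):(Dw_k-Dw)\to0.$$
Strong convergence follows from (3) and (4), and (11) passes to the limit. ∎

### 3.3 A criterion for regular boundary points

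**Lemma 4.** There are $\varepsilon_0>0$ and $\alpha\in(0,\gamma]$, depending only on $p$, with the following property. Let $x_0\in\Gamma_b\cup\Gamma_t$, $r\le r(x_0)$ and
$$[Du-E]_{x_0,r}+Kr^\gamma\le\varepsilon_0|E|.$$
Then on $\overline{\Omega_{r/8}(x_0)}$ we have $|Du-E|\le|E|/4$ and $|Du|_{C^{0,\alpha}}\le C|E|r^{-\alpha}$. In particular, $x_0$ is regular.

*Proof.* In the half-plane, $\int S(E):Dv=-S(E)_{12}\int_\Sigma v_1$. With $d(E)=g+S(E)_{12}$, an $\eta$-solution $w$ on $\mathcal C_1$ therefore satisfies
$$\Big|\int(S(Dw)-S(E)):Dv-d(E)\int_\Sigma v_1\Big|\le\eta[\nabla v]_1.\tag{12}$$

*Step 1: an energy inequality.* Let $1/4\le|E|\le4$, put $G=|Dw-E|$, and assume $[G]_1\le1$. Let $\chi$ be admissible with $D\nabla^\perp\chi=Dw-E$, and put $Y=\|\chi\|_{W^{1,2}(\mathcal C_1)}$. We claim that
$$\Big(\int_{\mathcal C_{1/2}}(1+G)^{p-2}G^2\Big)^{1/2}+[G]_{1/2}\le C\big(Y+|d(E)|+\eta\big).\tag{13}$$
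Take $v=\nabla^\perp(\zeta^4\chi)$, where the cutoff $\zeta$ equals $1$ on $\mathcal C_{1/2}$. Put $Z^2=\int\zeta^4(1+G)^{p-2}G^2$. We have
$$|Dv-\zeta^4(Dw-E)|\le C\zeta^2(|\nabla\chi|+|\chi|).$$
Korn's inequality and (4) give $[\nabla v]_1\le C(Z+Y)$. By (3), $|S(Dw)-S(E)|^2\le C(1+G)^{p-2}G^2$. Thus (12) yields
$$Z^2\le CZY+C(|d(E)|+\eta)(Z+Y).$$
Together with (4), this proves (13).

*Step 2: improvement at a smaller scale.* We claim that there are $\tau\in(0,1/8)$ and $\varepsilon>0$ such that the conditions
$$1/2\le|E|\le2,\qquad[Dw-E]_1\le\delta\le\varepsilon,\qquad\eta\le\varepsilon\delta$$
imply $[Dw-E']_\tau\le\tau^{1/2}\delta$ for some $E'$. The bound $|E'-E|\le C\delta$ is then automatic.

Suppose that, for a given $\tau$, this fails along a sequence with $\delta_k\to0$, $\eta_k/\delta_k\to0$ and $E_k\to E$. Choose admissible $\chi_k$, bounded in $W^{2,p}$, with $D\nabla^\perp\chi_k=(Dw_k-E_k)/\delta_k$. Along a subsequence, $\chi_k\to\chi$ weakly in $W^{2,p}$ and strongly in $W^{1,2}$.

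Testing (12) with one fixed $v$ satisfying $\int_\Sigma v_1\ne0$ shows that $|d(E_k)|\le C\delta_k$. We may therefore assume $d(E_k)/\delta_k\to d_*$. By (13), the functions $1_{\{G_k\le1\}}G_k/\delta_k$ are bounded in $L^2(\mathcal C_{1/2})$, while $|\{G_k>1\}|\to0$. Korn's inequality then gives $\|\chi\|_{W^{2,2}(\mathcal C_{1/2})}\le C$.

Since $|S(E_k+B)-S(E_k)-S'(E_k)B|\le C|B|^p$, we can divide (12) by $\delta_k$ and pass to the limit for smooth $v$:
$$\int S'(E)D\nabla^\perp\chi:Dv=d_*\int_\Sigma v_1.$$
This is a coercive linear problem with constant coefficients and a flat boundary. Hence $\|\chi\|_{C^3(\overline{\mathcal C_{1/4}})}\le C$, and the natural boundary condition
$$d_*+(S'(E)D\nabla^\perp\chi)_{12}=0$$
holds on $\Sigma$.

Let $Q$ be the quadratic Taylor polynomial of $\chi$ at $0$. It is admissible. Put $E_k'=E_k+\delta_kD\nabla^\perp Q$. The boundary condition gives $d(E_k')=o(\delta_k)$. Now apply (13), rescaled to $\mathcal C_{2\tau}$, with $E_k'$ and $\delta_k(\chi_k-Q)$. The result is
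$$\limsup_k\delta_k^{-1}[Dw_k-E_k']_\tau\le C\tau,$$
where $C$ depends only on $p$. This is a contradiction once $C\tau<\tau^{1/2}$.

*Step 3: iteration.* Normalize $|E|=1$. Put $\gamma'=\gamma(p-1)<1/2$ and $\delta_0=C\varepsilon_0^{p-1}/\varepsilon$. At each boundary point $x\in B_{r/2}(x_0)$, apply Step 2 to the field of Lemma 2 at the radii $\tau^jr/4$, with $\delta=\delta_0\tau^{j\gamma'}$. If $\varepsilon_0$ is small, all the resulting matrices have norm between $1/2$ and $2$. They converge to a matrix $E(x)$ with
$$|E(x)-E|\le C\delta_0,\qquad[Du-E(x)]_{x,s}\le C\delta_0(s/r)^{\gamma'}\quad(s\le r/2).$$
In particular, $x\mapsto E(x)$ is Hölder continuous.

Let $x'\in\Omega_{r/8}(x_0)$ have distance $s$ from the boundary, and let $x$ be a nearest boundary point. By (8),
$$|Du(x')-E(x)|\le C\delta_0^{\alpha_1}(s/r)^{\alpha_1\gamma'}.$$
This gives $|Du-E|\le1/4$. To compare $Du(x')$ with $Du(x'')$, use (7) if $|x'-x''|\le s^2/r$, and use the last two displays otherwise. This gives the Hölder bound with $\alpha=\min(\alpha_0,\alpha_1\gamma',\gamma')/2$. ∎

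### 3.4 Decay in a sharp wedge

In the wedge, let $e=(\cos\theta,\sin\theta)$ and consider the uniaxial stress
$$T_g=-\frac{g}{\sin\theta\cos\theta}\,e\otimes e.$$
It has zero traction on the upper edge and tangential traction $g$ on $\Sigma$. Define $E_g$ by requiring $S(E_g)$ to be the trace-free part of $T_g$. Then $\nabla^\perp P_{E_g}$ is a $0$-solution with shear $g$, and $E_g\neq0$ exactly when $g\ne0$.

**Lemma 5.** There is $\theta_0\in(0,\pi/4]$, depending only on $p$, such that the following holds for $\theta\le\theta_0$. Let $w$ be a $0$-solution with shear $g$ on the wedge $\mathcal C_{2R}$, and let $\mathcal E(r)$ be the integral of $W(Dw,E_g)$ over $\mathcal C\cap\{y_1<r\}$. Then
$$\mathcal E(r)\le8(r/R)^3\mathcal E(R)\qquad(r\le R).$$

*Proof.* Put $\vartheta=\tan\theta$, $a=|E_g|$, $G=|Dw-E_g|$ and $\varphi(s)=(a+s)^{p-2}s^2$. Then $W(Dw,E_g)\simeq\varphi(G)$.

Consider the cell $Q=\mathcal C\cap\{r<y_1<r+\ell\}$ with $\ell=\vartheta r$ and $r+\ell\le R$. After translation and scaling by $\ell$, it becomes the trapezoid $\{0<y_1<1,\ 0<y_2<1+\vartheta y_1\}$. Korn's and Sobolev's inequalities hold on these trapezoids uniformly for $\vartheta\le1$.

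Let $\phi$ be the stream function of $w$. The only admissible rigid motions are horizontal translations. For a suitable constant $c$, the function $\chi=\phi-P_{E_g}-cy_2$ therefore satisfies
$$\langle F^2\rangle_Q^{1/2}\le C[G]_Q,\qquad\text{where }F=\ell^{-1}|\nabla\chi|+\ell^{-2}|\chi|.$$
We have $\varphi(s)\le\min(s^p,a^{p-2}s^2)\le2\varphi(s)$. Using Jensen's inequality and then (4), we get
$$\langle\varphi(F)\rangle_Q\le2\varphi\big(\langle F^2\rangle_Q^{1/2}\big)\le C\varphi([G]_Q)\le C\langle\varphi(G)\rangle_Q.$$

Subtract the equations for $w$ and $\nabla^\perp P_{E_g}$. Test with $\nabla^\perp(\zeta\chi)$, where $\zeta(y_1)$ decreases from $1$ to $0$ across $Q$. Since $(a+s)^{p-2}s$ is increasing in $s$,
$$\mathcal E(r)\le C\int_Q(a+G)^{p-2}GF\le C\int_Q\big(\varphi(G)+\varphi(F)\big)\le C_*\big(\mathcal E((1+\vartheta)r)-\mathcal E(r)\big).$$
Here $C_*$ depends only on $p$. Choose $\theta_0$ so that $(1+\tan\theta_0)^3C_*/(1+C_*)\le1$, and iterate. ∎

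### 3.5 Every bed point is regular or stagnant

**Proposition 1.** Let Assumption 1 hold and let $\beta\in\mathcal B_M$.

1. A point of $\Gamma_b$ is regular if and only if it is not stagnant. At regular points, $t\cdot S(Du)\nu=-e^\beta u\cdot t$ holds pointwise, and every zero of $u\cdot t$ is simple.
2. If $a_0$ is not stagnant, then all points of $\overline\Omega\setminus\{a_0\}$ near $a_0$ are regular.
3. There is $\mu\in(0,1)$ such that every stagnant point $x$ satisfies
$$[Du]_{x,r}\le Cr^\mu,\qquad[u]_{x,r}\le Cr^{1+\mu}.\tag{14}$$
The constant is uniform over $\mathcal B_M$, for $x=a_0$ or $x$ in a compact subset of $\Gamma_b$.

*Proof.* In Steps 1–4, $x_0$ is either $a_0$ or a point of $\Gamma_b$ that is not regular. Take $w$ and $g$ from Lemma 2 and put $m(r)=[Dw]_r$. Note that $g=0$ if and only if $u(x_0)=0$.

*Step 1: a growth bound.* We claim that there are $\tau,\varepsilon_1>0$ such that
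$$|g|^n+Kr^\gamma\le\varepsilon_1m(r)\quad\Longrightarrow\quad m(\tau r)\le m(r)/2.$$
Otherwise, take counterexamples with $\varepsilon_1\to0$ and rescale them so that $r=1$ and $m(r)=1$. Since $n(p-1)=1$, Lemma 3 gives a limiting $0$-solution $w_*$ with zero shear, $[Dw_*]_1\le1$ and $[Dw_*]_\tau\ge1/2$.

In the wedge, Lemma 5 gives $[Dw_*]_\tau\le C\tau^{1/p}$. This is a contradiction for small $\tau$.

In the half-plane, the odd reflection of the stream function solves the homogeneous equations in $B_1$. Indeed, the odd part of a test function is admissible, and the even part contributes nothing. By (7), $|Dw_*-E|\le C\tau^{\alpha_0}$ on $\mathcal C_{2\tau}$, where $E=Dw_*(0)$. For small $\tau$ this forces $|E|\ge1/4$. The hypothesis of Lemma 4 then holds at radius $\tau r$ for late members of the sequence. Their base points are regular, which is again a contradiction.

If the premise of the claim fails, we still have $m(\tau r)\le\tau^{-2/p}m(r)$. So in all cases $m(\tau r)\le m(r)/2+C(|g|^n+r^\gamma)$. Iteration gives, for some $\mu\in(0,\gamma)$,
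$$m(r)\le C(|g|^n+r^\mu).\tag{15}$$

*Step 2: the case $g=0$.* Now $[Du]_{x_0,r}\le Cr^\mu$. The skew matrices in Korn's inequality converge to some $R$, and $[\nabla u-R]_{x_0,r}\le Cr^\mu$. Since $u(x_0)=0$, the Poincaré and trace inequalities show that $|u-R(x-x_0)|$ has $L^p$ mean $O(r^{1+\mu})$ on both $\Omega_r(x_0)$ and $\Gamma_b\cap B_r(x_0)$. The condition $u\cdot\nu=0$ forces $R=0$. Thus $x_0$ is stagnant and (14) holds.

*Step 3: the case $g\ne0$ at the margin.* By (15) and Lemma 3, every sequence of rescalings $w(r_k\,\cdot)/r_k$ with $r_k\to0$ has a subsequence whose strain rates converge locally in $L^p$, up to the boundary. The limit $w_*$ is a $0$-solution with shear $g$ on all of $\mathcal C$, and
$$[Dw_*]_R\le C\qquad\text{for all }R>0.\tag{16}$$
Thus $\mathcal E(R)\le CR^2$ in Lemma 5. Letting $R\to\infty$ gives $Dw_*=E_g\neq0$. Hence $[Du-E_g]_{a_0,r}\to0$ as $r\to0$.

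Lemma 4 now applies at every boundary point $x$ near $a_0$, with radius $c_0|x-a_0|$. The nearby points not covered in this way have distance at least $c|x-a_0|$ from the boundary, and (8) applies to them. All these points are regular.

*Step 4: the case $g\ne0$ on the bed is impossible.* As in Step 3, we obtain a limit $w_*=\nabla^\perp\phi$ on the half-plane that satisfies (16). We first show that
$$\partial_1V(Dw_*)\in L^2(\mathcal C).\tag{17}$$
Subtract a translation so that $\|\phi\|_{W^{2,p}(\mathcal C_4)}\le C$. Let $\Delta_h$ be the difference with step $h$ in $y_1$. Test with $\nabla^\perp\Delta_{-h}(\zeta^4\Delta_h\phi)$, where $\zeta$ equals $1$ on $\mathcal C_1$ and is supported in $B_2$. The boundary term vanishes because $g$ is constant. With $F=D\nabla^\perp(\zeta^4\Delta_h\phi)-\zeta^4\Delta_hDw_*$, we obtain
$$Z^2:=\int\zeta^4|\Delta_hV(Dw_*)|^2\le C\Big|\int S(Dw_*):\Delta_{-h}F\Big|\le C|h|\,\|\nabla F\|_{L^p}.$$
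Korn's inequality for $\zeta^3\Delta_hw_*$, together with (3) and (4), gives
$$\|\nabla F\|_{L^p}\le C\|\zeta^3\Delta_hDw_*\|_{L^p}+C|h|\le C(Z+|h|).$$
So $Z\le C|h|$, and $\int_{\mathcal C_1}|\partial_1V(Dw_*)|^2\le C$. The bound (16) is scale invariant, and in two dimensions so is this integral. This proves (17).

Now rescale $w_*$ at the origin and take a further limit. By (17), its strain rate $E$ depends only on $y_2$. The compatibility condition for strain rates and the equation read
$$(\partial_2^2-\partial_1^2)E_{11}=2\partial_1\partial_2E_{12},\qquad(\partial_2^2-\partial_1^2)S(E)_{12}=-2\partial_1\partial_2S(E)_{11}.$$
Hence $E_{11}$ and $S(E)_{12}$ are affine in $y_2$, and by (16) they are constant. Since $S(E)_{12}$ is strictly increasing in $E_{12}$, the matrix $E$ is constant. By (12), $S(E)_{12}=-g$, so $E\ne0$.

A diagonal argument gives radii $r_k\to0$ with $[Du-E]_{x_0,r_k}\to0$. By Lemma 4, $x_0$ is regular, contrary to its choice.

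*Step 5: regular points of the bed.* At a regular point, the rescaled strain rates converge to the constant $E=Du(x_0)$. So (12) gives $d(E)=0$, which is the pointwise sliding law. If $u(x_0)=0$, then $t\cdot E\nu=0$. As $E$ is nonzero and trace-free, $t\cdot Et\ne0$. This number is the derivative of $u\cdot t$ along the bed. The zero is therefore simple, and $x_0$ is not stagnant.

Steps 2, 4 and 5 prove the first assertion. Steps 2 and 3 prove the second. A stagnant point has $u=0$ and is either $a_0$ or not regular, so Step 2 gives the third. ∎

## 4 Identifiability and posterior contraction

### 4.1 Uniqueness

Under Assumptions 1 and 2, let $U$ be the component of $\{x\in\Omega:Du(x)\ne0\}$ that contains $\Omega_r(a_0)$ for small $r$. Since the bed is connected, Proposition 1 shows that $U$ contains a one-sided neighborhood of every point of $\Gamma_b$. It also contains a one-sided neighborhood of a regular point $x_*\in\Gamma_o$ close to $a_0$.

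We need two local facts. First, taking the curl of (1) at regular points gives a quasilinear fourth-order equation for $\psi$. In the principal axes of $Du(x)$, its principal symbol is a positive multiple of
$$|\xi|^4-4k^2\xi_1^2\xi_2^2=(|\xi|^2-2k\xi_1\xi_2)(|\xi|^2+2k\xi_1\xi_2),\qquad k=\sqrt{2-p}\in(0,1).$$
The factors are elliptic, and the roots $\pm k\pm i\sqrt{1-k^2}$ are distinct. Wherever two flows are both regular, the difference of their stream functions therefore satisfies (9) locally.

Second, on a regular arc of $\Gamma_t$, the derivatives of $\psi$ of orders one to three are smooth functions of position, the surface velocity and its first two arclength derivatives. To see this, work in the frame $(t,\nu)$ at a point of the arc.

* The velocity gives $\nabla\psi$, and its derivative gives $\psi_{tt}$ and $\psi_{t\nu}$.
* Zero shear traction gives $\psi_{\nu\nu}=\psi_{tt}$.
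* Differentiating along the arc gives all third derivatives except $\psi_{\nu\nu\nu}$.
* Zero normal traction gives $q$ on the arc. The tangential momentum equation then determines $\psi_{\nu\nu\nu}$, whose coefficient in that equation is $\pm|Du|^{p-2}/2$.

**Theorem 1.** Let Assumptions 1 and 2 hold. If $\beta'\in L^\infty(\Gamma_b)$ and $u_{\beta'}=u_\beta$ on $\Gamma_o$, then $\beta'=\beta$ almost everywhere on $\Gamma_b$.

*Proof.* Write $u'=u_{\beta'}=\nabla^\perp\psi'$. We first show that $x_*$ is regular for $u'$. Extend $\psi$ and $q$ smoothly to a small disc $B$ around $x_*$. Let $\tilde u$ equal $u'$ in $B\cap\Omega$ and the extension of $u$ in $B\setminus\Omega$. The velocities agree on $\Gamma_t\cap B$, and both tractions vanish there. So $\tilde u$ is a weak solution in $B$ with a bounded body force. By interior regularity, $D\tilde u$ is Hölder continuous, and $D\tilde u(x_*)=Du(x_*)\ne0$.

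Both flows are thus smooth up to $\Gamma_t$ near $x_*$. After subtraction of a constant, $\psi-\psi'$ has zero Cauchy data there. By (U2), $u=u'$ near $x_*$.

The set of points of $U$ near which $u=u'$ is open and nonempty. At any limit point in $U$, continuity gives $Du'=Du\ne0$. Both flows are regular near that point, and (U1) shows that they agree near it. Hence $u=u'$ in $U$.

Finally, subtract the two equations (2) and use test fields supported near a point of $\Gamma_b$. This gives $(e^\beta-e^{\beta'})u=0$ almost everywhere on $\Gamma_b$. By Proposition 1, the zeros of $u$ on $\Gamma_b$ are isolated. ∎

**Remark 1.** Without Assumption 2, the proof identifies every Lipschitz $\beta$ between $a_0$ and the first stagnant point.

### 4.2 Stability

**Theorem 2.** There is $\kappa>0$, depending only on $n$, with the following property. Let Assumptions 1 and 2 hold, let $M>0$, and let $I\subset\Gamma_b$ be a compact arc. Then there is $C$ such that, for all $\beta'\in\mathcal B_M$ and $\epsilon\in(0,1/2)$,
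$$\|u_{\beta'}-u_\beta\|_{L^2(\Gamma_o)}\le\epsilon\quad\Longrightarrow\quad\|\beta'-\beta\|_{C(I)}\le C|\log\epsilon|^{-\kappa}.$$
Moreover, $\|\beta'-\beta\|_{C(\overline{\Gamma_b})}\to0$ as $\epsilon\to0$, uniformly over such $\beta'$. The constant $C$ may depend on $\beta$.

*Proof.* The set $\mathcal B_M$ is compact in $C(\overline{\Gamma_b})$. By (5) and Lemma 1, the map $\beta'\mapsto u_{\beta'}|_{\Gamma_o}$ is continuous on it. The convergence statement now follows from Theorem 1. By (5), also $Du_{\beta'}\to Du$ in $L^p$. It suffices to prove the estimate for small $\epsilon$.

Enlarge $I$ slightly and join it to $x_*$ by a path in $U$. Cover the resulting compact set by finitely many neighborhoods on which Lemma 4 or (8) applies to $u$ with room to spare. For small $\epsilon$, the same statements apply to $u'=u_{\beta'}$. On each neighborhood, both strain rates are then within $|E|/4$ of a fixed $E\ne0$ and are uniformly $\alpha$-Hölder. Away from the bed, all derivatives are uniformly bounded.

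Let $\chi=\psi-\psi'$, normalized to vanish at $x_*$. By interpolation and the second fact in Section 4.1, its Cauchy data near $x_*$ are $O(\epsilon^{1/2})$ in the norms of (U2). Apply (U2) once and (U1) finitely many times. This gives $\|\chi\|_{L^2}\le C\epsilon^{\lambda_0}$ on the discs $B_{d_0/2}(x-d_0\nu(x))$ for $x\in I$, where $d_0>0$ is small and fixed and $\lambda_0>0$.

For $d\le d_0$, put $x_d=x-d\nu(x)$ and rescale $B_{d/2}(x_d)$ to the unit disc. Interior estimates give
$$|\nabla^j\psi|+|\nabla^j\psi'|\le C(p,j)\,|E|\,d^{2-j}\qquad(j\ge3)$$
on that disc. By the homogeneity of the equation, the rescaled $\chi$ satisfies (9) with constants depending only on $p$. It is also bounded in $C^4$.

Each use of (U1) decreases $d$ by the factor $1-\rho/2$ and multiplies the exponent of $\epsilon$ by $\lambda$. After $O(|\log d|)$ steps and an interpolation,
$$|\nabla\chi(x_d)|+|\nabla^2\chi(x_d)|\le Cd^{-2}\epsilon^{\lambda_1d^{A}},$$
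where $\lambda_1>0$ and $A$ depends only on $p$. Hölder continuity up to the bed gives, on $I$,
$$|u-u'|+|Du-Du'|\le C\big(d^\alpha+d^{-2}\epsilon^{\lambda_1d^A}\big).$$
Choose $d=|\log\epsilon|^{-1/(2A)}$ and $\kappa=\alpha/(4A)$. The right side is then at most $C|\log\epsilon|^{-2\kappa}$.

The pointwise sliding law yields $|\beta-\beta'|\,|u|\le C|\log\epsilon|^{-2\kappa}$ on $I$. The function $u\cdot t$ has finitely many zeros on $I$, all of them simple. So the asserted bound holds at points whose distance from these zeros is at least $|\log\epsilon|^{-\kappa}$. The Lipschitz bounds extend it to the rest of $I$. ∎

### 4.3 Posterior contraction

**Theorem 3.** Let Assumption 1 hold, let $I\subset\Gamma_b$ be a compact arc, and let $0<\kappa'<\kappa$. For $\Pi$-almost every $\beta$ that satisfies Assumption 2, and almost surely for data generated by $\beta$,
$$\Pi\big(\beta':\ \|\beta'-\beta\|_{C(I)}>(\log N)^{-\kappa'}\ \big|\ \mathcal D_N\big)\to0.$$
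The posterior is also consistent in $C(\overline{\Gamma_b})$.

*Proof.* As in Doob's consistency theorem, we work under the joint law of the coefficient and the data. Divide $\Gamma_o$ into $\lceil N^{1/4}\rceil$ equal arcs, and let $\hat u_N$ be the average of the observations on each arc (zero if there are none). Let
$$\mathcal A_N=\{\beta':\ \|\hat u_N-u_{\beta'}\|_{L^\infty(\Gamma_o)}>N^{-\gamma/5}\}.$$
By Lemma 1 and the binomial and Gaussian tail bounds, a true coefficient in $\mathcal B_M$ lies in $\mathcal A_N$ with probability at most $C_MN^{-2}$. It follows that
$$\mathbb E\,\Pi(\mathcal A_N\cap\mathcal B_M\mid\mathcal D_N)\le C_MN^{-2}.$$
These bounds are summable. Almost surely, therefore, $\beta\notin\mathcal A_N$ for large $N$, and $\Pi(\mathcal A_N\cap\mathcal B_M\mid\mathcal D_N)\to0$ for every integer $M$.

On $\mathcal B_M\setminus\mathcal A_N$, Theorem 2 applies with $\epsilon=CN^{-\gamma/5}$. The upper limit of the posterior probability in the statement is thus at most $\lim_N\Pi(\mathcal B_M^c\mid\mathcal D_N)$. This martingale limit decreases in $M$ and has expectation $\Pi(\mathcal B_M^c)$, so it tends to zero almost surely as $M\to\infty$. Consistency on the whole bed follows in the same way from the convergence statement in Theorem 2. ∎

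## 5 Application to planar beds and thin glaciers

### 5.1 Planar beds

On an inclined plane, Assumption 2 holds for almost every coefficient. The thickness profile and the size of the friction are unrestricted.

**Theorem 4.** Let Assumption 1 hold, and let $\Gamma_b$ be a straight segment with $f\cdot t\ne0$. Let $\Pi$ be a Gaussian measure on $C^1(\overline{\Gamma_b})$ with dense Cameron–Martin space. Then $\Pi$-almost every $\beta$ satisfies Assumption 2. Consequently, the conclusions of Theorems 1–3 hold for $\Pi$-almost every $\beta$.

*Proof.* The idea is that the viscosity blows up at a stagnant point. This makes the velocity at that point a bounded functional on the linearized energy space, which permits a transversality argument.

*Step 1: linearization.* Let $\mathcal H$ consist of all $v\in\mathcal V$ such that $Dv=0$ almost everywhere on $\{Du=0\}$ and $\int_{\{Du\ne0\}}|Du|^{p-2}|Dv|^2<\infty$. Equip it with the inner product
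$$(v,v')_{\mathcal H}=\int_{\{Du\ne0\}}S'(Du)Dv:Dv'+\int_{\Gamma_b}e^\beta v\cdot v'.$$
By (4), Korn's inequality and Fatou's lemma, $\mathcal H$ is a Hilbert space embedded in $\mathcal V$. For $\xi\in C^1$, define $\dot u_\xi\in\mathcal H$ by
$$(\dot u_\xi,v)_{\mathcal H}=-\int_{\Gamma_b}\xi e^\beta u\cdot v\qquad(v\in\mathcal H).$$
We claim that $v_h=(u_{\beta+h\xi}-u)/h$ converges weakly in $\mathcal V$ to $\dot u_\xi$ as $h\to0$.

Put $\omega_h=(|Du|+|Du_{\beta+h\xi}|)^{(2-p)/2}$. By (5), $v_h$ is bounded in $\mathcal V$, and $Dv_h=\omega_hz_h$ with $z_h$ bounded in $L^2$. Along a subsequence, $v_h\rightharpoonup v_0$, $z_h\rightharpoonup z$, $\omega_h\to\omega_0$ in $L^2$, and $Du_{\beta+h\xi}\to Du$ almost everywhere. Thus $Dv_0=\omega_0z$, and $v_0\in\mathcal H$.

For $v\in\mathcal H$, the volume term in the difference quotient of (2) is
$$\int z_h:\omega_hA_hDv,\qquad A_h=\int_0^1S'(Du+shDv_h)\,ds,\qquad|A_h|\le C\omega_h^{-2}.$$
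By dominated convergence, $\omega_hA_hDv\to\omega_0S'(Du)Dv$ in $L^2$. Passing to the limit gives $v_0=\dot u_\xi$, which proves the claim.

*Step 2: a direction that moves the stagnant ice.* Let $x$ be stagnant and put $\mu'=\mu(2-p)/2$. By (4) and (14),
$$[Dv]_{x,r}\le Cr^{\mu'-1}\|v\|_{\mathcal H}.$$
By (6), the formula
$$\Lambda_xv=\lim_{r\to0}t\cdot\langle v\rangle_{x,r}$$
defines a bounded functional on $\mathcal H$. By the trace inequality, the mean of $|v\cdot t-\Lambda_xv|$ over $\Gamma_b\cap B_r(x)$ tends to zero. Because the bed is straight, the constant field $t$ belongs to $\mathcal H$, so $\Lambda_x\ne0$. Its Riesz representative $v^x$ therefore satisfies $\Lambda_xv^x>0$, and
$$\Lambda_x\dot u_\xi=-\int_{\Gamma_b}\xi e^\beta(u\cdot t)(v^x\cdot t).\tag{18}$$

Testing (2) with $t$ gives $\int_{\Gamma_b}e^\beta u\cdot t=|\Omega|f\cdot t\ne0$, so the bed has regular points. These form an open set. If any stagnant point exists, we can therefore choose a stagnant $x$ that is an endpoint of an arc of regular points.

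On that arc $u\cdot t\ne0$ almost everywhere. Also $v^x\cdot t$ is nonzero on a subset of the arc of positive measure, since $\Lambda_xv^x>0$. So the functional (18) is not identically zero in $\xi$. It is then nonzero for some $\xi\in\Xi$, where $\Xi$ is a fixed countable subset of the Cameron–Martin space that is dense in $C^1$.

It remains to show, for each $\xi\in\Xi$, that the set
$$\mathcal N_\xi=\{\beta:\ \text{some stagnant point }x\text{ has }\Lambda_x\dot u_\xi\ne0\}$$
is $\Pi$-null.

*Step 3: a Sard-type argument.* Fix $\beta$ and $\xi$, and let $I$ be $\{a_0\}$ or a compact arc of $\Gamma_b$. Let $\mathcal T$ be the set of $(x,s)\in I\times\mathbb R$ such that, for the coefficient $\beta+s\xi$, the point $x$ is stagnant and $\Lambda_x\dot u_\xi\ne0$.

Suppose that $(x_k,s+h_k)\to(x,s)$ within $\mathcal T$, with $h_k\ne0$. Put $\rho_k=|x_k-x|+|h_k|$, and let $v_{h_k}$ be the difference quotients at $\beta+s\xi$. For $r\ge\rho_k$, both flows satisfy (14) on $\Omega_r(x)$. By (4) and (5), $[Dv_{h_k}]_{x,r}\le Cr^{\mu'-1}$ for these radii. Hence (6) and Step 1 give
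$$t\cdot\langle v_{h_k}\rangle_{x,\rho_k}\to\Lambda_x\dot u_\xi\ne0.$$
On the other hand, (14) gives $|h_k\langle v_{h_k}\rangle_{x,\rho_k}|\le C\rho_k^{1+\mu}$. Therefore $|h_k|\le C\rho_k^{1+\mu}$, which implies $|h_k|=o(|x_k-x|)$.

Each $(x,s)\in\mathcal T$ thus has an integer $j$ such that $|s'-s|\le|x'-x|$ for all $(x',s')\in\mathcal T$ within distance $1/j$. Sort the points by $j$ and divide them into sets of diameter less than $1/j$. This covers $\mathcal T$ by countably many graphs of Lipschitz functions $s(x)$. Each function has derivative zero, relative to its domain, at every nonisolated point. Its image is therefore Lebesgue null.

Consequently, $\mathcal N_\xi$ meets every line in the direction $\xi$ in a null set. The set $\mathcal N_\xi$ is $\Pi$-measurable, because it is the projection of a Borel set of pairs $(\beta,x)$. The conditional laws of $\Pi$ along a Cameron–Martin direction are absolutely continuous [4]. Hence $\Pi(\mathcal N_\xi)=0$. ∎

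### 5.2 Thin sliding glaciers

On a curved bed, both assumptions hold for every coefficient in a bounded set when the ice is thin and slides easily. The friction is scaled with the thickness, as in the shallow shelf approximation [13].

**Theorem 5.** Fix $b$, $H$ and $M$, and suppose that $f\cdot t>0$ on $\overline{\Gamma_b}$. Consider the glacier with thickness $\delta H$ and log sliding coefficient $\log\delta+\beta$. There is $\delta_*>0$ such that, for all $\delta\le\delta_*$ and all $\beta\in\mathcal B_M$, Assumption 1 holds and $u\cdot t>0$ on $\overline{\Gamma_b}$. In particular, each such coefficient is determined by $u|_{\Gamma_o}$ among all bounded coefficients.

*Proof.* The margin angle is $O(\delta)$, so Assumption 1 holds for small $\delta$. All constants below are independent of $\delta$.

*Step 1: uniform bounds.* Let $Q$ be a vertical column of width comparable to $\delta H(x_1)$, or a set $\Omega_r(x)$ with $x\in\Gamma_b$ and $r\le c\,\delta H(x_1)$. Korn's inequality holds uniformly on these sets. For $v\in\mathcal V$, the skew matrix $R$ in it satisfies $|R|\le C([Dv]_Q+[v]_Q)$.

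To see this, extend $\nu$ vertically from the bed. The gradient of $v\cdot\nu$ differs from a constant tangential vector of size comparable to $|R|$ by at most $C([Dv]_Q+[v]_Q+|R|\operatorname{diam}Q)$ in mean. Since $v\cdot\nu$ vanishes on the bed, the Poincaré and trace inequalities give the bound on $R$. Thus
$$[\nabla v]_Q\le C([Dv]_Q+[v]_Q).\tag{19}$$
Integration along vertical lines gives $[v]_\Omega\le C\|v\|_{L^2(\Gamma_b)}+C\delta[\nabla v]_\Omega$. Summing (19) over columns and using $J(u)\le0$, we obtain
$$[u]_\Omega+[\nabla u]_\Omega+\|u\|_{L^2(\Gamma_b)}\le C.$$
The vector field in the proof of Lemma 1 does not depend on $\delta$. That proof therefore gives (10) with right side $C\delta|I|^\sigma$. We take $\sigma=(3-p)/2$.

Let $B=\sup|u|$, which is finite by Lemma 1. On the sets $\Omega_r(x)$ above, (19) gives $[\nabla u]_{x,r}\le C(r^{\gamma-1}+B)$. The same bound holds on vertical slabs of length $r$ with $c\,\delta H(x_1)\le r\le cH(x_1)$, since their area is at least $c\,\delta r^2$.

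Compare means over nested half-discs, then along chains of columns, and finally over dyadic slabs approaching the margins. This yields
$$|u(x)-u(x')|\le C|x-x'|^\gamma+CB|x-x'|\qquad(x,x'\in\overline{\Gamma_b}).$$
Within a column, (6) and (19) bound the oscillation of $u$ by $C(\delta^\gamma+B\delta)$. For small $\delta$, these two estimates and the $L^2(\Gamma_b)$ bound imply $B\le C$. So the sliding velocities are uniformly Hölder continuous.

*Step 2: the limit problem.* Suppose the conclusion fails along $\delta_k\to0$ and $\beta_k\in\mathcal B_M$. After passing to a subsequence, $\beta_k\to\beta$ and $u_k\to Zt$ uniformly on the bed, for a continuous function $Z$. Let $s$ be arclength along the bed, and put $h=H|dx_1/ds|$. We show that $Z$ minimizes
$$J_0(Z)=\int\Big(\frac{2^{p/2}}p\,h|Z'|^p+\frac12e^\beta Z^2-h\,(f\cdot t)Z\Big)\,ds.$$

In the variables $s$ and $(x_2-b)/\delta_k$, the fields $u_k$ converge to $Zt$ in $L^p$, and $\partial_su_k$ is bounded in $L^p$. Hence $t\cdot Du_k\,t=t\cdot\partial_su_k$ converges weakly to $Z'$. Since $|Du_k|^2\ge2(t\cdot Du_k\,t)^2$, we get
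$$J_0(Z)\le\liminf_k\delta_k^{-1}J(u_k).$$

For smooth $Y$, choose a smooth divergence-free field $v$ near the bed with $v=Yt$ and $t\cdot Dv\,\nu=0$ on the bed. This amounts to prescribing the first two normal derivatives of its stream function. Then $\delta_k^{-1}J(v)\to J_0(Y)$, so $J_0(Z)\le J_0(Y)$. The inequality extends to all continuous $Y$ of finite energy, by making $Y$ constant near the ends and mollifying.

*Step 3: positivity.* Comparison with $|Z|$ shows that $Z\ge0$. The flux $F=2^{p/2}h|Z'|^{p-2}Z'$ vanishes at both ends and satisfies
$$F'=e^\beta Z-h\,f\cdot t.$$
At an interior zero of $Z$ we would have $F=0$ and $F'<0$. Then $Z$ would be negative immediately afterward, which is impossible.

If $Z(0)=0$, then $F(s)\le Cs\max_{[0,s]}Z$. Since $h\simeq s$ near $0$, this gives $Z'(s)\le C(\max_{[0,s]}Z)^n$. By Gronwall's inequality, $Z$ vanishes near $0$, which we have just excluded. The other end is treated in the same way.

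Thus $\min Z>0$. By uniform convergence, $u_k\cdot t>0$ on $\overline{\Gamma_b}$ for large $k$, a contradiction. ∎

## 6 Conclusion

For a planar glacier with a sharp margin and no stagnant point, surface velocities near the margin determine the basal sliding coefficient under the unregularized Glen's law. The reconstruction is logarithmically stable, and the posterior contracts around prior-almost every such coefficient. This supports inferring the coefficient along the whole bed from sensors at one end, as is done in [2].

Several questions remain open. The angle $\theta_0$ is not explicit, so we have not verified Assumption 1 for the Arolla geometry. For a general curved bed, we do not know whether stagnant points can occur with positive prior probability. The proofs also do not cover observation arcs away from the margin or three-dimensional flow.
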